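\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mm}{\mathsf{M}}
\newcommand{\Ball}{\mathcal{B}_\varepsilon(\hat\Prob)}
\newcommand{\Yss}{Y^{\rm ss}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\eig}{\operatorname{eig}}
\newcommand{\rank}{\operatorname{rank}}
\newenvironment{pfof}[1]{\par\vspace{1ex}\noindent{\itshape Proof of #1:}\hspace{0.5em}}{\hfill$\square$\par\vspace{1ex}}

\begin{document}

\title{Elementary Proofs of Two Guarantees for Distributionally Robust Frequency Response Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
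\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of the two guarantees of Damjanovic, van Heusden and Simpson-Porco for their Wasserstein distributionally robust estimator of a frequency response function (FRF). The first bounds the worst-case cost by a regularized empirical cost, with equality when the support is unrestricted. It follows from the triangle inequality and one explicit perturbation of the samples. The second bounds the FRF error by a multiple of the optimal cost. It assumes zero-mean noise, a data depth above the observability index, a fully excited frequency that is not a system eigenvalue, and an ambiguity set containing the true law. We obtain it from an identity: the FRF error is a fixed linear function of the mean residual. Neither proof uses duality or Willems' fundamental lemma, and the error bound holds at every feasible point, with an explicit constant.
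\end{abstract}

\section{Introduction}

Frequency response estimation seeks the values of a transfer function from measured input-output (IO) data. When records are short, transients must be separated from the steady-state response. For noise-free data, methods related to Willems' fundamental lemma \cite{Willems} do this exactly, from either time-domain \cite{Burohman,Markovsky} or frequency-domain \cite{Meijer} records.

For noisy data, Damjanovic, van Heusden and Simpson-Porco \cite{DHS} combine the method of \cite{Meijer} with distributionally robust optimization (DRO) and prove two results. Their Theorem~1 bounds the worst-case expected residual by a regularized empirical residual, with equality for unrestricted support. The proof identifies an induced norm, applies the Kantorovich--Rubinstein theorem, and takes the equality from \cite[Theorem~10]{Kuhn}. Their Proposition~1 bounds the FRF error by a multiple of the optimal cost. That proof takes expectations of the state equations and obtains a reference solution from the frequency-domain fundamental lemma. It then projects out a data-dependent subspace, and shows by contradiction, using the lemma again, that a singular value is positive.

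The first result is an instance of the known equivalence between Wasserstein robustness and Lipschitz regularization for convex losses \cite{MEK}. Proofs by convex conjugacy appear in \cite{MEK} and \cite[Proposition~6.17]{KSW}. The closest work to ours is that of Chu, Lin and Toh \cite[Theorems~3.1 and~3.2]{CLT}, who avoid duality. They bound the worst case from below by one subproblem per sample, and give Lipschitz and tightness conditions under which the bounds meet. For the second result, we know of no proof other than the one in \cite{DHS}.

\medskip

\emph{Contributions:} We prove both results of \cite{DHS} at full strength, using only elementary linear algebra and expectations.

The larger simplification concerns the error bound. We write down one matrix that annihilates every free response and extracts the amplitude of a sinusoid at the evaluation frequency. Applied to the mean residual, it returns the estimation error exactly. This removes the fundamental lemma, the reference solution, the projection and the contradiction argument. It also removes hypotheses: the bound holds at every feasible point, without controllability, persistency of excitation, or a moment condition on the initial state. Annihilators of the observability matrix are the classical parity relations \cite{ChowWillsky}. A related use of the system's difference equation appears in \cite{Burohman}, which recovers transfer function values from noise-free scalar data without persistency of excitation.

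For the regularization theorem, we use that the loss is the norm of an affine map. By homogeneity, the cost of one family of perturbed laws extends continuously to a parameter value at which it equals the upper bound. No conjugate, Lipschitz modulus or per-sample subproblem has to be computed. The underlying device, sending a vanishing mass to infinity, is not new; see \cite[Example~2]{MEK} and the approximate worst-case laws of \cite{CLT}. Our contribution to this part is only to reduce it to a single formula for the present loss.

\smallskip

\emph{Organization:} Sections~\ref{Sec:Data} and~\ref{Sec:Setup} describe the data and the uncertainty model. Section~\ref{Sec:Main} states the results, Section~\ref{Sec:Case} evaluates the error constant for a benchmark, and Section~\ref{Sec:Conc} concludes. The proofs are in the Appendix.

\smallskip

\emph{Notation:} We write $\col$ for vertical stacking, $(\cdot)^*$ for entrywise conjugation and $(\cdot)^\dagger$ for the pseudoinverse. The norm $\|\cdot\|_2$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm.

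\section{Non-Steady-State Frequency-Domain Data}
\label{Sec:Data}

The setting is that of \cite{DHS}, written in matrix form. The plant is
\[
x_{n+1}=Ax_n+Bu_n,\qquad y_n=Cx_n+Du_n,
\]
with real matrices and dimensions $n_x,n_u,n_y$. Its transfer function is $H(z)=C(zI-A)^{-1}B+D$ for $z\notin\eig(A)$. Let $\Obs_i:=\col(C,CA,\dots,CA^{i-1})$. The observability index $\ell$ is the least $i\ge1$ with $\rank\Obs_i=\rank\Obs_{n_x}$. As in \cite{DHS}, a depth $L>\ell$ is fixed throughout.

\subsection{Input-Output Spectra}

A record of length $2M$ is described by its Fourier coefficients at $z_k:=e^{j\pi k/M}$, $0\le k<M$, those at $k=0$ being real. We call $(U^{(e)},Y^{(e)})$ an \emph{IO spectrum} if there are $X_k^{(e)}\in\C^{n_x}$ and $\Delta^{(e)}\in\R^{n_x}$ such that, for all $k$,
\begin{equation}\label{eq:spec}
\begin{aligned}
z_kX_k^{(e)}&=AX_k^{(e)}+BU_k^{(e)}+z_k\Delta^{(e)},\\
Y_k^{(e)}&=CX_k^{(e)}+DU_k^{(e)}.
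\end{aligned}
\end{equation}
Here $e\in\{1,\dots,E\}$ labels the experiment, and $\Delta^{(e)}$ stands for its boundary term $x_0-x_{2M}$.

\subsection{Data Matrices}

For any collection $S$ of $E$ spectra, put $S_k:=[\,S_k^{(1)}\ \cdots\ S_k^{(E)}\,]$ and
\[
\begin{aligned}
\mathbf S&:=[\,S_0\ \ S_1\ \cdots\ S_{M-1}\ \ S_1^*\ \cdots\ S_{M-1}^*\,],\\
Z&:=\operatorname{diag}(z_0,z_1,\dots,z_{M-1},z_1^*,\dots,z_{M-1}^*)\otimes I_E,\\
\Psi_L(S)&:=\col(\mathbf S,\mathbf SZ,\dots,\mathbf SZ^{L-1}).
\end{aligned}
\]
Let $\Omega_k:=z_kI_E$ and $\Delta:=[\,\Delta^{(1)}\ \cdots\ \Delta^{(E)}\,]$. Equations \eqref{eq:spec} and their conjugates then read
\begin{equation}\label{eq:matrix}
\mathbf XZ=A\mathbf X+B\mathbf U+\Delta\boldsymbol\Omega,\qquad
\mathbf Y=C\mathbf X+D\mathbf U.
\end{equation}
The augmented input $V:=\col(U,\Omega)$ is \emph{collectively persistently exciting} (CPE) of order $i$ if $\Psi_i(V)$ has full row rank.

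\section{Setup: Noise Model and Ambiguity Set}
\label{Sec:Setup}

\subsection{Noisy Records}

The inputs $U$ are fixed and known. For $\alpha=(e,k)$, let $\eta_\alpha$ stack the real and imaginary parts of the measured coefficient $Y_k^{(e)}$, with only the real part kept when $k=0$. A \emph{record} is the vector $\xi=\col(\eta_\alpha)\in\R^{n_\xi}$, where $n_\xi=En_y(2M-1)$. The output spectra $Y(\xi)$ are real-linear in $\xi$. A record is \emph{noise-free} if $(U^{(e)},Y^{(e)}(\xi))$ is an IO spectrum for each $e$.

\begin{assumption}[Noise]\label{ass:noise}
The true law $\Prob^\star$ is the law of $\xi=\xi_{\rm sys}+\nu$, where $\xi_{\rm sys}$ is almost surely noise-free and $\nu$ is integrable with zero mean.
\end{assumption}

This retains parts (i) and (iii) of \cite[Assumption~2]{DHS}. The boundary terms may be random and may depend on $\nu$.

\subsection{Weighted Wasserstein Ball}

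Let $\Xi\subseteq\R^{n_\xi}$ be closed, and let $\hat\Prob$ be the empirical law of finitely many records in $\Xi$. Given positive definite weights $W_\alpha$, set
\[
\|\xi\|_W:=\sum_\alpha\|W_\alpha\eta_\alpha\|_2 .
\]
Let $d(\Prob,\hat\Prob)$ be the infimum of $\E\|\xi-\xi'\|_W$ over all couplings of $\xi\sim\Prob$ and $\xi'\sim\hat\Prob$. For $\varepsilon>0$, the ball $\Ball$ consists of the laws $\Prob$ on $\Xi$ with finite first moment and $d(\Prob,\hat\Prob)\le\varepsilon$.

\section{Main Results: Regularization and FRF Error}
\label{Sec:Main}

\subsection{The Estimator and Its Worst-Case Cost}

Fix a frequency index $m$. The decision variable is $\theta=(\Yss,G)$, with $\Yss\in\C^{n_y\times E}$ and $G\in\C^{E(2M-1)\times E}$. The feasible set $\Theta_m$ is defined by
\begin{equation}\label{eq:feas}
\mathbf UZ^iG=z_m^iU_m,\quad \boldsymbol\Omega Z^iG=0,\qquad 0\le i<L.
\end{equation}
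With $K:=\col(I_{n_y},z_mI_{n_y},\dots,z_m^{L-1}I_{n_y})$, the residual is
\[
r(\xi,\theta):=\Psi_L(Y(\xi))\,G-K\Yss .
\]
It is real-affine in $\xi$. Listing the real and imaginary parts of its entries therefore gives a vector $\Mm(\theta)\xi-b(\theta)$, and the cost is
\[
c(\xi,\theta):=\|r(\xi,\theta)\|_F=\|\Mm(\theta)\xi-b(\theta)\|_2 .
\]
Let $\Mm_\alpha(\theta)$ be the columns of $\Mm(\theta)$ that multiply $\eta_\alpha$, and define
\[
\begin{aligned}
J(\theta)&:=\sup_{\Prob\in\Ball}\E_\Prob[c(\xi,\theta)],\\
\bar J(\theta)&:=\E_{\hat\Prob}[c(\xi,\theta)]+\varepsilon\Lc(\theta),\\
\Lc(\theta)&:=\max_\alpha\|\Mm_\alpha(\theta)W_\alpha^{-1}\|_2 .
\end{aligned}
\]
The following is \cite[Theorem~1]{DHS}.

\begin{theorem}[Regularization]\label{thm:main}
For every $\theta\in\Theta_m$ we have $J(\theta)\le\bar J(\theta)$, with equality if $\Xi=\R^{n_\xi}$.
\end{theorem}

The estimator of \cite{DHS} takes a minimizer $\theta^\star$ of $\bar J$ over $\Theta_m$, with value $\bar J^\star$, and returns $\hat H(\theta^\star)$, where
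\[
\hat H(\theta):=\Yss U_m^\dagger .
\]
A minimizer exists whenever $\Theta_m\ne\emptyset$, for instance when $V$ is CPE of order at least $L$. Indeed, $\bar J(\theta)$ is a norm of a real-linear image of $\theta$, and a finite-dimensional affine set has a point of least norm.

\subsection{Error Analysis}

For $z_m\notin\eig(A)$, define
\begin{equation}\label{eq:Lambda}
\begin{aligned}
F&:=C(z_mI-A)^{-1}\Obs_{L-1}^\dagger,\\
\Lambda&:=[\,I_{n_y}\ \ 0\,]+[\,0\ \ F\,]-z_m[\,F\ \ 0\,],
\end{aligned}
\end{equation}
where the zero blocks pad each term to size $n_y\times Ln_y$.

\begin{proposition}[Error Identity and Bound]\label{prop:error}
Suppose that $L>\ell$, $z_m\notin\eig(A)$ and $\rank U_m=n_u$. Let Assumption~\ref{ass:noise} hold, and let $\Prob^\star\in\Ball$. Then every $\theta\in\Theta_m$ satisfies
\begin{equation}\label{eq:identity}
H(z_m)-\hat H(\theta)=\Lambda\,\E_{\Prob^\star}[r(\xi,\theta)]\,U_m^\dagger .
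\end{equation}
Consequently, with $\gamma_m:=\|\Lambda\|_2\|U_m^\dagger\|_2>0$,
\begin{equation}\label{eq:bound}
\|\hat H(\theta)-H(z_m)\|_F\le\gamma_mJ(\theta)\le\gamma_m\bar J(\theta).
\end{equation}
\end{proposition}

Since \eqref{eq:bound} holds on all of $\Theta_m$, it holds at the data-dependent point $\theta^\star$, where it reads
\[
\|\hat H(\theta^\star)-H(z_m)\|_F\le\gamma_m\bar J^\star .
\]
This is \cite[Proposition~1]{DHS}, whose hypotheses imply ours. The constant depends only on $A$, $C$, $L$, $z_m$ and $U_m$.

\begin{remark}[Size of the Constant]\label{rem:const}
The statement in \cite{DHS} leaves $\gamma_m$ unspecified, but the value found in its proof can be recovered too. Our proof works for any matrix $\Lambda$ such that
\begin{equation}\label{eq:two}
\Lambda K=I,\qquad \Lambda\Obs_L=0 .
\end{equation}
One such matrix is $(\Pi K)^\dagger$, where $\Pi:=I-\Obs_L\Obs_L^\dagger$. If $(A,B)$ is controllable and $V$ is CPE of order $L+n_x$, as in \cite{DHS}, this choice gives exactly the constant obtained there.
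\end{remark}

\section{Case Study}
\label{Sec:Case}

The scalar benchmark of \cite{DHS} has $n_x=4$, $L=5$, $E=1$, and $U_m=1$ at the excited frequencies. Its characteristic polynomial is proportional to
\[
p(z)=10z^4-3.306z^3-5.025z^2-2.347z+7.925 .
\]
If $p(z_m)\ne0$, the Cayley--Hamilton theorem shows that
\[
\Lambda=\frac{[\,7.925\ \ {-2.347}\ \ {-5.025}\ \ {-3.306}\ \ 10\,]}{p(z_m)}
\]
satisfies \eqref{eq:two}. Thus $\Lambda$ is the plant's denominator, viewed as a filter with unit gain at $z_m$. Under the hypotheses of Proposition~\ref{prop:error},
\[
|\hat H(\theta^\star)-H(z_m)|\le\frac{14.31}{|p(z_m)|}\,\bar J^\star .
\]
The constant is large near lightly damped poles. Using the characteristic polynomial in this way requires $L>n_x$, whereas \eqref{eq:Lambda} covers every $L>\ell$.

\section{Conclusion}
\label{Sec:Conc}

This paper derived both guarantees of \cite{DHS} from explicit constructions: a rare large shift of the samples for the regularization formula, and a filter that cancels free responses for the error bound. As in \cite{DHS}, the error bound is conditional on $\Prob^\star\in\Ball$, its constant involves the unknown plant, and it does not assert consistency.

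\appendix

Throughout, $\theta\in\Theta_m$ is fixed and omitted from the notation.

\begin{pfof}{Theorem~\ref{thm:main}}
By the triangle inequality,
\[
\begin{aligned}
c(\xi)&\le c(\xi')+\sum_\alpha\|\Mm_\alpha W_\alpha^{-1}\,W_\alpha(\eta_\alpha-\eta'_\alpha)\|_2\\
&\le c(\xi')+\Lc\,\|\xi-\xi'\|_W .
\end{aligned}
\]
Integrate against a coupling of $\Prob\in\Ball$ and $\hat\Prob$, and take the infimum over couplings. This gives $\E_\Prob[c]\le\bar J$, so $J\le\bar J$.

Now let $\Xi=\R^{n_\xi}$. Choose $\alpha$ and a unit vector $w$ with $\|\Mm_\alpha W_\alpha^{-1}w\|_2=\Lc$. Let $v$ equal $\varepsilon W_\alpha^{-1}w$ in block $\alpha$ and zero elsewhere, so that $\|v\|_W=\varepsilon$ and $\|\Mm v\|_2=\varepsilon\Lc$. For $0<t\le1$, draw $\xi$ from $\hat\Prob$ and, independently with probability $t$, add $v/t$ to it. The mean displacement is $\varepsilon$, so the resulting finitely supported law lies in $\Ball$. Evaluating its expected cost gives
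\[
J\ \ge\ (1-t)\,\E_{\hat\Prob}[c]+\E_{\hat\Prob}\|t(\Mm\xi-b)+\Mm v\|_2 .
\]
The right side is a finite sum, continuous in $t$, and equals $\bar J$ at $t=0$.
\end{pfof}

\begin{pfof}{Proposition~\ref{prop:error}}
Write $z=z_m$ and $R=(zI-A)^{-1}$.

We first check \eqref{eq:two}. By Cayley--Hamilton, $R$ is a polynomial in $A$ of degree below $n_x$. As $L-1\ge\ell$, the rows of $CR$ lie in the complex row space of $\Obs_{L-1}$, so $F\Obs_{L-1}=CR$. Hence
\[
\Lambda\Obs_L=C+F\Obs_{L-1}(A-zI)=0 .
\]
Each block of $K$ is $z$ times the one before it, so the two terms of $\Lambda K$ containing $F$ cancel, and $\Lambda K=I$.

Next take a noise-free record $\xi_{\rm sys}$, with $\mathbf X$ and $\mathbf Y$ as in \eqref{eq:matrix}, and put $T_i:=\mathbf XZ^iG-z^iRBU_m$. Multiply \eqref{eq:matrix} on the right by $Z^iG$. Using \eqref{eq:feas} and $zR=I+AR$, we obtain, for $0\le i<L$,
\[
T_{i+1}=AT_i,\qquad \mathbf YZ^iG=CT_i+z^iH(z)U_m .
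\]
So the residual is a free response plus a sinusoid:
\[
r(\xi_{\rm sys})=\Obs_LT_0+K\big(H(z)U_m-\Yss\big).
\]
For $\xi=\xi_{\rm sys}+\nu$, it follows from \eqref{eq:two} that, almost surely,
\[
\Lambda\,r(\xi)=H(z)U_m-\Yss+\Lambda\Psi_L(Y(\nu))\,G .
\]
The last term is real-linear in $\nu$ and so has mean zero, and $r(\xi)$ is integrable because $\Prob^\star\in\Ball$. Taking expectations and using $U_mU_m^\dagger=I$ gives \eqref{eq:identity}. Finally, \eqref{eq:bound} follows from
\[
\|\E_{\Prob^\star}[r]\|_F\le\E_{\Prob^\star}[c]\le J\le\bar J ,
\]
and $\gamma_m>0$ since $\Lambda K=I$ and $U_m\ne0$.
\end{pfof}

Both results are now proved. The remaining argument serves only to compare constants with \cite{DHS}.

\begin{pfof}{Remark~\ref{rem:const}}
By \eqref{eq:two}, $\Lambda\Pi K=I$, so $\Pi K$ has full column rank. Since $(\Pi K)^\dagger=(\Pi K)^\dagger\Pi$, this matrix also satisfies \eqref{eq:two}. It yields the constant $1/(\sigma_{\min}(\Pi K)\,\sigma_{\min}(U_m))$.

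The constant in \cite{DHS} is the same expression with $\Pi$ replaced by the projector onto the orthogonal complement of $\Psi_L(Y)\ker\Psi_L(V)$. Here $Y$ comes from the mean record, which is noise-free because such records form an affine set. By \eqref{eq:matrix}, $\Psi_L(Y)g=\Obs_L\mathbf Xg$ for $g\in\ker\Psi_L(V)$. The two projectors therefore agree if $\mathbf X\ker\Psi_L(V)=\C^{n_x}$. This is a version of the rank property in \cite{Willems}, which we verify directly.

If a row vector $a$ annihilates $\mathbf X\ker\Psi_L(V)$, then $a\mathbf X=\sum_{i<L}\beta_i\mathbf VZ^i$ for some row vectors $\beta_i$. Let $\chi(s)=\det(sI-A)$, multiply on the right by $\chi(Z)$, and use \eqref{eq:matrix} column by column. It follows that the coefficients of
\[
a\operatorname{adj}(sI-A)[\,B\ \ \Delta\,]-\chi(s)\sum_{i<L}\beta_is^i ,
\]
a polynomial of degree below $L+n_x$, form a left null vector of $\Psi_{L+n_x}(V)$. By CPE this polynomial vanishes. Then $a(sI-A)^{-1}B$ is both polynomial and strictly proper, hence zero, and controllability gives $a=0$.
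\end{pfof}

\end{document}
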